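# PACKING STEINER TREES IN A CHANNEL: THE APPROXIMABILITY OF MANHATTAN ROUTING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Manhattan channel routing asks for node-disjoint Steiner trees in a two-layer grid, with one layer for each direction, using as few tracks as possible. A constant-factor approximation has been known since 1983. We show that there is no polynomial-time approximation scheme, not even an asymptotic one, unless $\mathcal P=\mathcal{NP}$. For an absolute constant $\varepsilon>0$, it is $\mathcal{NP}$-hard to distinguish channels of density $d$ that can be routed in $d$ tracks from channels that need more than $(1+\varepsilon)d$. This holds for two-terminal nets, with arbitrary doglegs and arbitrarily many additional columns at both ends. We also show that the obstruction disappears when the flux $f$ is $o(d)$. If additional columns are allowed, every multiterminal instance with $d\ge2$ can be routed in polynomial time in $d+O(\sqrt{df}+f+d^{3/4}\sqrt{\log d})$ tracks. The best previous bound had leading term $3d/2$.

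**Key words.** channel routing, density, flux, hardness of approximation, Manhattan model, Steiner tree packing

**AMS subject classifications.** 68Q17, 68W35, 90C27

## 1. Introduction

A *channel* is a horizontal strip of the square grid. Its inner rows are called *tracks*. Some points on its upper and lower boundary are *terminals*, and these are grouped into *nets*. A *routing* connects the terminals of each net by a Steiner tree. In the *knock-knee model* the trees have to be edge-disjoint. In the *Manhattan model*, horizontal and vertical wires lie on two different layers, and the trees have to be node-disjoint in the resulting two-layer graph. The *width* of an instance is the least number of tracks that permits a routing. It is at least the *density* $d$, the largest number of nets separated by a vertical line.

Grötschel, Martin, and Weismantel [GMW96] treat routing as a Steiner tree packing problem. They separate valid inequalities in polynomial time and obtain nearly tight bounds on wire length for knock-knee switchboxes. This raises the question of whether efficiently computable bounds can be nearly tight in general. We study this question for the width of a Manhattan channel.

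Computing the Manhattan width exactly is $\mathcal{NP}$-hard by a theorem of Szymanski [Sz85], even for two-terminal nets [M96]; see also [GJK92]. These results do not rule out an approximation scheme. Baker, Bhatt, and Leighton [BBL84] introduced a second lower bound, the *flux* $f$. They route two-terminal nets in $d+O(f)$ tracks and arbitrary nets in $2d+O(f)$ tracks, which gives a constant-factor approximation. Gao and Kaufmann [GK94] improved the latter bound to $3d/2+O(\sqrt{d\log d})+O(f)$. In related models, two-terminal nets can be routed essentially at density. This is true of the knock-knee model [MPS86] and, up to $O(\sqrt d)$ tracks, of two layers with unit vertical overlap [BBBL95]. To our knowledge, it has remained open whether the Manhattan width can be approximated within every factor greater than one.

Our main result, Theorem 4.3, says that it cannot, unless $\mathcal P=\mathcal{NP}$. This holds even if each net has one terminal on each side. Under the same assumption, no relaxation with a polynomial-time separation algorithm gives asymptotically tight bounds on the width. Our second result, Theorem 5.6, lowers the coefficient $3/2$ of Gao and Kaufmann to any number greater than one, in a channel that may be extended at its ends. Multiterminal instances with $f=o(d)$ can therefore be routed in an asymptotically optimal number of tracks.

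## 2. The Manhattan model and some basic results

We write $[k]=\{1,\dots,k\}$. Logarithms are to base two.

The channel with $w$ tracks is the following graph. It has *vertical nodes* $v(x,y)$ for $x\in\mathbb Z$ and $0\le y\le w+1$, and *horizontal nodes* $h(x,y)$ for $x\in\mathbb Z$ and $y\in[w]$. Its edges are
$$v(x,y)v(x,y+1),\qquad h(x,y)h(x+1,y),\qquad v(x,y)h(x,y).$$
Here $x$ is the *column* and $y\in[w]$ is the *track*. The nodes $v(x,0)$ and $v(x,w+1)$ are the *top* and *bottom positions* of column $x$.

An *instance* $I$ is a finite family of disjoint sets of positions, the nets, each with at least two elements. It is encoded by listing the contents of both sides over an interval of columns. A routing is a family of node-disjoint trees, one containing each net. The trees may have any shape and may use columns outside the listed interval. We denote the width by $w^*(I)$.

**Problem 2.1** (Manhattan channel routing). *Given an instance $I$, find a routing with $w^*(I)$ tracks.*

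A *gap* is the space between two consecutive columns. A net *crosses* a gap if it has terminals both to its left and to its right. The density $d$ is the largest number of nets crossing one gap. A column is *empty* if it has no terminal. A net is *simple* if it consists of one top and one bottom terminal, and *trivial* if these also lie in the same column.

A new column can be inserted into any gap of a routing by prolonging the horizontal wires. Its vertical nodes are then unused. In particular, trivial nets can be set aside and reinserted afterwards.

A *horizontal cut* is a set of consecutive positions on one side. Its *size* is the number of its positions that do not belong to trivial nets. It *splits* a net if it contains some, but not all, of its terminals. The flux $f$ is the largest integer such that some horizontal cut of size $2f^2$ splits at least $2f^2-f$ nontrivial nets.

**Theorem 2.2** ([BBL84]). *Every instance has width $\Omega(f)$. A routing with $2d+O(f+1)$ tracks can be found in polynomial time. If all nets have two terminals, the bound improves to $d+O(f+1)$.*

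We will bound the flux by the following observation. Let $\gamma>0$.

(2.1) *If, for all $s$, every horizontal cut of size $s$ splits at most $s-s/\gamma+\gamma$ nontrivial nets, then $f\le\gamma$.*

Indeed, taking $s=2f^2$ gives $(2f+\gamma)(f-\gamma)\le0$.

Our reduction starts from formulas in conjunctive normal form in which every clause has exactly three distinct variables and every variable occurs in exactly five clauses. Call such a formula *$\delta$-unsatisfiable* if every assignment violates at least a fraction $\delta$ of its clauses.

**Theorem 2.3** ([F98]). *For some constant $\delta\in(0,1)$, it is $\mathcal{NP}$-hard to distinguish satisfiable formulas of this kind from $\delta$-unsatisfiable ones.*

## 3. Encoding formulas by channels

Fix an odd integer $q\ge12000/\delta$. Let $\Phi$ be a formula as in Theorem 2.3, with $n$ variables and $m=5n/3$ clauses. We first translate $\Phi$ into a problem of placing jobs on a line of cells. We then realize the cells by a chain of nets, the *wall*, and the jobs by cycles of nets that must fit against the wall.

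Jobs with a few alternative intervals also occur in Spieksma's hardness proof for interval scheduling [Sp99]. Our additional difficulty is that a router can interrupt a job at the price of a few doglegs. We therefore need a placement problem that stays hard when jobs may be interrupted many times. To this end we represent each variable by $q$ coupled jobs and repeat the formula in $q$ rounds. Repetition serves a similar purpose in multistage matching [GTW14].

For each variable $x$ there are $q+1$ *zones* $(x,0),\dots,(x,q)$. A zone consists of *cells* $(r,i,k)\in[q]\times[5]\times[q]$ in lexicographic order. We call $r$ the *round*. The $q$ cells of a zone with the same $(r,i)$ form a *block*. Concatenate all zones in any order and number the cells $0,1,2,\dots$.

A *job* is a sequence of *units*. There are three kinds of jobs.

(i) For each variable $x$ and each $j\in[q]$, the *variable job* $(x,j)$ has units $(r,i,k)\in[q]\times[5]\times[q]$ in lexicographic order. Unit $(r,i,k)$ is *admitted* by the cells $(r,i,k)$ of the zones $(x,j-1)$ and $(x,j)$. It has *color* $j\bmod2$.

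(ii) For each clause $C$ and each $r\in[q]$, the *clause job* $(C,r)$ has units $k\in[q]$ of color $0$. Let $x$ be a variable of $C$, and let $C$ be the $i$th clause containing $x$. Unit $k$ is admitted by the cell $(r,i,k)$ of zone $(x,0)$ if $x$ is unnegated in $C$, and of zone $(x,q)$ otherwise. Thus it is admitted by three cells.

(iii) There are $5qn-qm$ *fillers*, each with $q$ units.

The units in (i) and (ii) are called *keyed*. Since $q$ is odd, each cell admits at most one keyed unit of each color. Set
$$W:=100nq^2(q+1),\qquad R:=6qn.\tag{3.1}$$
There are $R$ jobs, $W/20$ units, and $W/20$ cells.

A *placement* maps some of the keyed units injectively to cells that admit them. It must send two consecutive units of a job, if both are placed, to consecutive cells in the same order.

**Lemma 3.1.**

1. *If $\Phi$ is satisfiable, the jobs can be laid on disjoint intervals that cover all cells, one unit per cell, so that every keyed unit lies on a cell that admits it.*
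2. *If $\Phi$ is $\delta$-unsatisfiable, every placement leaves at least $\delta nq^2/12$ keyed units unplaced.*

*Proof.* Take a satisfying assignment. If $x$ is true, lay each job $(x,j)$ on zone $(x,j)$, leaving zone $(x,0)$ free. If $x$ is false, lay it on zone $(x,j-1)$, leaving zone $(x,q)$ free. Lay each clause job on the block that corresponds to one of its true literals. Exactly $5qn-qm$ blocks remain, and they receive the fillers.

For the second statement, fix a placement and a round $r$. Call a clause $C$ *damaged* if at least $q/4$ units of the job $(C,r)$ are unplaced. Call a variable *damaged* if its $q$ jobs together have at least $q/4$ unplaced units of round $r$. An undamaged clause has more than $q/4$ units in one of its three blocks. Let it *select* the corresponding literal.

Suppose that an undamaged variable $x$ is selected unnegated, by its $i$th clause. Then for some $k$, the cell $(r,i,k)$ of zone $(x,0)$ holds a clause unit, and the units $(r,i,k)$ of all jobs $(x,j)$ are placed. By induction on $j$, this unit of job $(x,j)$ lies in zone $(x,j)$. In the same way, if $x$ is selected negated, every job $(x,j)$ has a unit of round $r$ in zone $(x,j-1)$.

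Since $x$ is undamaged, some job $(x,j)$ has all its units of round $r$ placed. These occupy consecutive cells and hence lie in one zone. So $x$ is not selected with both signs.

It follows that some assignment satisfies every undamaged clause that contains no damaged variable. If $a$ clauses and $b$ variables are damaged, then $a+5b\ge\delta m$. Round $r$ therefore has at least $(a+b)q/4\ge\delta mq/20=\delta nq/12$ unplaced units. Summing over the rounds proves the claim. □

We now build a channel instance $H$. The notation $a\to b$ stands for a simple net with its bottom terminal in column $a$ and its top terminal in column $b$. The instance has three parts.

- The *wall* has columns $c_0,\dots,c_W$ and nets $c_{t-1}\to c_t$ for $t\in[W]$.
- Each job with $k$ units has a *ring*. With $L=20k-1$, the ring has its own columns $z_1,\dots,z_L$ and the nets $z_1\to z_2,\ \dots,\ z_{L-1}\to z_L,\ z_L\to z_1$. Counting the units of the job from zero, unit $h$ owns those of the columns $z_{20h+1},\dots,z_{20h+20}$ that exist.
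- There is one empty column $o$.

Thus $H$ has $\nu:=2W-R$ nets and $\nu+2$ columns. The formula is encoded in the left-to-right order of these columns.

Number the keyed units $1,\dots,N-1$. Consider cell $h$. For $\kappa\in\{0,1\}$, let $p_\kappa$ be the number of the unit of color $\kappa$ that it admits, or $N$ if there is none. The columns
$$c_{20h+1},\quad c_{20h+5},\quad c_{20h+11},\quad c_{20h+15}$$
are called *notches*, and their *depths* are $p_0,\ N+1-p_0,\ p_1,\ N+1-p_1$, respectively.

If unit $h$ of a job is keyed and has number $p$, its columns
$$z_{20h+1},\quad z_{20h+5},\quad z_{20h+11},\quad z_{20h+15}$$
are called *prongs*. Their *lengths* are $(p,N+1-p,1,1)$ for color $0$ and $(1,1,p,N+1-p)$ for color $1$. Using complementary pairs to force an equality is a familiar device from hardness proofs for vector packing.

The columns are arranged from left to right in four groups:

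(G1) the wall columns of even index;

(G2) for $p=N,N-1,\dots,1$, first the notches of depth $p$ and then the prongs of length $p$;

(G3) the remaining wall columns;

(G4) the remaining ring columns and $o$.

Ties are broken arbitrarily. The following properties are immediate.

(3.2) A notch lies to the left of a prong if and only if its depth is at least the length of the prong.

(3.3) Every wall net crosses the gap after (G1).

(3.4) Both nets at a prong have their other terminal in (G4). All other ring nets have both terminals in (G4).

Finally, let $I(\Phi)$ consist of $M:=22W^2$ copies of $H$ placed side by side. Since $q$ is a constant, $I(\Phi)$ can be constructed in polynomial time.

**Lemma 3.2.** *The density of $I(\Phi)$ is $W$. If $\Phi$ is satisfiable, then $I(\Phi)$ has a routing with $W$ tracks that uses no additional columns.*

*Proof.* It suffices to consider $H$. By (3.3), the density is at least $W$. A gap inside (G4) is crossed only by ring nets, and there are fewer than $W$ of these. Consider any other gap, with $a$ notches and $b$ prongs to its left. It is crossed by at most $W-2a$ wall nets and by $2b$ ring nets.

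Each keyed unit $p$ is admitted by at least two cells. Two such cells supply four notches of depths $p,N+1-p,p,N+1-p$, and different units obtain different notches in this way. By (3.2), the prongs can therefore be mapped injectively to notches on their left. Hence $b\le a$, and the density is $W$.

Now let $\Phi$ be satisfiable, and lay out the jobs as in Lemma 3.1. Route $c_{t-1}\to c_t$ with one horizontal segment in track $t$. For a job with $k$ units that starts in cell $h$, put $s=20h$. For $2\le i\le L$, route $z_{i-1}\to z_i$ with one horizontal segment in track $s+i$. The remaining net descends from the top of $z_1$ to track $s+1$ and runs to column $o$. There it descends to track $s+20k$, runs to $z_L$, and descends to the bottom.

In each column with two terminals, the wire from the top ends one track above the beginning of the wire to the bottom. Different jobs use disjoint parts of column $o$. Hence no vertical node is used twice.

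Each track carries one wall segment and one ring segment. If the ring segment lies in (G4), the two are disjoint. Otherwise its left end is a prong $z_i$, and the track is $s+i$ or $s+i+1$. In both tracks the right end of the wall segment is the notch $c_{s+i}$. The cell of this notch admits the unit of $z_i$, so the notch lies to the left of $z_i$ by (3.2). □

## 4. Hardness of approximating the width

We show that a routing of $I(\Phi)$ with few extra tracks yields a placement of almost all keyed units. Fix a routing with $w$ tracks, where $W\le w\le2W$. We may assume that every net is routed by a simple path.

A maximal subpath of horizontal nodes is a *trunk*, and a maximal subpath of vertical nodes is a *branch*. A path with $\sigma$ trunks has $\sigma+1$ branches. The $\sigma-1$ branches without a terminal are *inner*. No net is trivial, so $\sigma\ge1$.

Call a column *tight* if it has two terminals, both of its nets have a single trunk, and the trunk of its bottom net lies exactly one track below that of its top net. The track of the latter trunk is the *level* of the column. All other columns of $I(\Phi)$ are *defects*. By definition,

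(4.1) if $a\to b$ is a net and both columns are tight, then the level of $b$ exceeds that of $a$ by one.

The next lemma refines the counting of free columns that underlies the lower bounds in [BR81] and [BBL84].

**Lemma 4.1.** *Some copy of $H$ contains at most $6(w-W)+3R+4$ defects.*

*Proof.* Say that a net *stays* if its path uses only the $M(\nu+2)$ columns of $I(\Phi)$. Exactly $2w$ edges leave these columns, and a net that does not stay uses at least two of them. Hence at least $M\nu-w$ nets stay.

Let $X$ be the number of inner branches of staying nets. Let $F$ be the number of vertical nodes, in the columns of $I(\Phi)$ and in tracks $1,\dots,w$, that no staying net uses.

A path with $\sigma$ trunks has at least $w+1$ vertical edges, distributed over $\sigma+1$ branches. Apart from its two terminals, it therefore has at least $w+\sigma=(w+1)+(\sigma-1)$ vertical nodes. These lie in tracks $1,\dots,w$, because positions have degree one. Consequently,
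$$(w+1)(M\nu-w)+X+F\le wM(\nu+2).$$
Since $\nu=2W-R$, this gives
$$X+F\le M\bigl(2(w-W)+R\bigr)+w(w+1).\tag{4.2}$$

There are three types of defects. First, the columns $c_0,c_W,o$ of each copy lack a terminal. Second, at most $X+w$ nets have more than one trunk, and they account for at most $2(X+w)$ columns.

In any other defect, both nets have a single trunk, and some vertical node lies strictly between their two branches in this column. This node is counted by $F$ or lies on an inner branch of a staying net. A branch is contained in one column, so there are at most $X+F$ defects of this type.

By (4.2), the total number of defects is at most
$$3M+3(X+F)+2w\le M\bigl(6(w-W)+3R+3\bigr)+3w^2+5w.$$
Since $3w^2+5w\le22W^2=M$, the lemma follows by averaging. □

**Lemma 4.2.** *There is a placement that leaves at most $133(w-W)+484qn$ keyed units unplaced.*

*Proof.* We work in the copy given by Lemma 4.1. Let $D$ be its number of defects. By (3.3), distinct tight wall columns have distinct levels. By (3.4), so do distinct tight prongs.

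Call $t\in[W]$ *sound* if $c_t,\dots,c_{t+20}$ exist and are tight. Since $c_W$ is a defect, at least $W-21D$ indices are sound. Hence all but at most $w-W+21D$ tracks are the level of some $c_t$ with $t$ sound.

Call a keyed unit *clean* if all its columns are tight and its first prong has the same level as some $c_t$ with $t$ sound. The number of keyed units that are not clean is at most
$$D+(w-W+21D)\le133(w-W)+66R+88\le133(w-W)+484qn.$$
We will place all clean units.

First we show that if a tight prong $z$ and a tight wall column $c_s$ have the same level $y$, then $c_s$ is a notch to the left of $z$. In each of the tracks $y$ and $y+1$, a ring trunk runs from $z$ to (G4). These tracks also carry the trunks of $c_{s-1}\to c_s$ and $c_s\to c_{s+1}$, which start in (G1). Hence $c_{s-1}$, $c_s$, and $c_{s+1}$ all lie to the left of $z$. Those of odd index must be notches. No two notches have indices that differ by two, so $s$ is odd and $c_s$ is a notch.

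Now let $u$ be a clean unit with number $p$, and let $t$ be its sound index. By (4.1), its four prongs have the same levels as $c_t,c_{t+4},c_{t+10},c_{t+14}$. These four columns are therefore notches, and by (3.2) their depths are at least the corresponding lengths.

Since $c_t$ and $c_{t+4}$ are both notches, $t\equiv1\pmod{10}$. Thus the prongs of lengths $p$ and $N+1-p$ face a pair of notches of depths $p'$ and $N+1-p'$, for some $p'$. This forces $p'=p$. A pair of notches with this value occurs only in a cell that admits $u$. It is the first pair of that cell if $u$ has color $0$, and the second if $u$ has color $1$. In either case $t=20h+1$ for a cell $h$ that admits $u$. We place $u$ in cell $h$.

Two units placed in the same cell would have first prongs of equal level, which is impossible. Finally, suppose that $u$ and its successor in a job are both clean. By (4.1), the first prong of the successor has the level of $c_{t+20}$. Hence the successor is placed in cell $h+1$. □

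We can now state the main result.

**Theorem 4.3.** *There is a constant $\varepsilon>0$ for which the following problem is $\mathcal{NP}$-hard. Given an instance $I$ of density $d$ in which every net has one top and one bottom terminal, distinguish between*
$$w^*(I)=d\qquad\text{and}\qquad w^*(I)>(1+\varepsilon)d.$$
*Moreover, if $\mathcal P\ne\mathcal{NP}$ and $\varepsilon'<\varepsilon$, no polynomial-time algorithm routes all such instances in $(1+\varepsilon')w^*+o(w^*)$ tracks.*

*Proof.* Put $\varepsilon=\delta/(10^6q)$. By Lemma 3.2, $I(\Phi)$ has density $W$, and it has width $W$ if $\Phi$ is satisfiable.

Let $\Phi$ be $\delta$-unsatisfiable, and suppose that there is a routing with $w\le(1+\varepsilon)W$ tracks. Then $W\le w\le2W$, and Lemmas 3.1 and 4.2 give
$$\frac{\delta nq^2}{12}\le133(w-W)+484qn.$$
By the choice of $q$, we have $484qn\le\delta nq^2/24$. Using (3.1), we obtain
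$$w-W\ge\frac{\delta nq^2}{3192}=\frac{\delta W}{319200(q+1)}>\varepsilon W,$$
a contradiction. Theorem 2.3 now yields the first statement. The second follows because $W$ tends to infinity with $n$. □

We add two remarks.

The routing in Lemma 3.2 uses no additional columns. Theorem 4.3 therefore also holds for a channel of fixed length, that is, for a Manhattan switchbox without terminals on its left and right sides.

The theorem also limits cutting plane methods. Suppose that, for each instance $I$ and each $w$, we are given a polytope $P(I,w)$ containing the incidence vectors of all routings with $w$ tracks inside the listed columns. Suppose that these polytopes are defined by inequalities of polynomial encoding length that can be separated in polynomial time. Then emptiness of $P(I,d)$ can be decided in polynomial time [GLS88]. Unless $\mathcal P=\mathcal{NP}$, there are thus infinitely many instances for which $P(I,d)$ is nonempty although more than $(1+\varepsilon)d$ tracks are needed.

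## 5. Routing multiterminal nets close to density

By Theorem 2.2, the hard instances above must have flux of the same order as their density. We now show that, for arbitrary nets as well, the width can exceed the density by a constant factor only if $f=\Omega(d)$.

We divide the channel into $K$ horizontal *bands*, each carrying about a $K$th of the density. Two *margins*, one above and one below, rearrange the terminals so that each can reach its band along a straight vertical wire. The use of margins to redistribute empty columns goes back to [BBL84].

We need two tools. The first is a version of the rounding argument of Beck and Fiala [BF81].

**Lemma 5.1.** *Let finitely many nonnegative integer vectors be given, each with coordinate sum at most $t$. In polynomial time they can be divided into $K$ classes so that, in every coordinate, the sum of each class differs from a $K$th of the total by at most $2t$.*

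*Proof.* Start with the fractional assignment that gives weight $1/K$ to each pair of a vector and a class. Call a variable *floating* if it lies strictly between zero and one. We require the weights of each vector to sum to one. For each class and coordinate, we also keep the weighted sum fixed as long as its coefficients at floating variables add up to more than $2t$.

If $s>0$ variables are floating, at most $s/2$ equations of the first kind involve them, and there are fewer than $s/2$ equations of the second kind. We can thus change the floating variables, preserving all equations, until one more becomes integral. Once a weighted sum is released, it changes by at most $2t$ in total. □

**Lemma 5.2.** *Consider an instance of density $d$ in which any $\gamma$ consecutive columns include an empty one. Suppose that each terminal of a net with more than two terminals is alone in its column. Then a routing with $d+O(\gamma)$ tracks can be found in polynomial time.*

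*Proof.* For each net with more than two terminals, delete the columns of all its terminals except the leftmost and the rightmost. This leaves a two-terminal instance of density at most $d$. A horizontal cut of size $s$ meets at least $s/\gamma-1$ empty columns, so the flux is at most $\gamma$ by (2.1).

Apply Theorem 2.2 and reinsert the deleted columns. Each is crossed by a horizontal wire of its net, and its vertical nodes are unused. Hence its terminal can be joined to that wire. □

Now consider an instance with $d\ge2$ and without trivial nets. Put $g=f+1$. Until Theorem 5.6, we assume that $K$ is an integer and that
$$g\le d,\qquad K\ge K_0,\qquad K^4\log^2d\le d,\tag{5.1}$$
where $K_0$ is an absolute constant fixed below. Put $\rho=d/K$. We construct a routing with $d+O(\rho+Kg)$ tracks.

*Sections.* Call a column *loose* unless both of its positions belong to simple nets. Starting at the leftmost terminal, cover the instance by consecutive intervals, called *sections*, each with exactly $24d$ loose columns. The last one is padded with empty columns.

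Since $g>f$, any $2g^2$ consecutive columns contain more than $g$ loose ones. Hence the length $\ell$ of a section satisfies
$$\ell\le48dg+2g^2\le50dg.\tag{5.2}$$

A position is *spare* if it holds no terminal, or if its net has a terminal further left on the same side of the same section. We claim that each side of a section has at least $d$ spare positions. By symmetry, consider the top.

Among the nets contained in the section, let $a$ be simple, let $b$ have at least two top terminals, and let $b'$ have one top terminal and at least two bottom terminals. Then $2b+b'\le\ell-a$ and $2b'\le\ell-a$, so $b+b'\le3(\ell-a)/4$. At most $2d$ other nets have a top terminal in the section. Hence at least $(\ell-a)/4-2d$ top positions are spare. Each loose column has a position not used by the $a$ simple nets, so $2(\ell-a)\ge24d$. The claim follows.

*Items.* On each side of each section, discard $\lambda$ spare positions, where $\lambda\le d$ is fixed below. The remaining $\ell-\lambda$ positions are called *items*.

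A terminal in a spare position is *tied* if that position is discarded, or if its net has more than $K$ terminals on this side of the section. In a margin, it will be joined to the leftmost terminal of its net on this side of the section. An item is *blank* if it holds no terminal or a tied one. On each side of a section, every net has at most $K$ nonblank items, and at most $\lambda+24\rho$ nets have tied terminals.

*Pieces.* Color the nets with $1,\dots,d$ so that nets crossing a common gap have different colors. At the boundary between sections $i$ and $i+1$, cut each crossing net whose color is congruent to $i$ modulo $K$. At most $2\rho$ nets are cut at each boundary.

The cuts divide each net, restricted to its nonblank items, into *pieces*. At each cut, give both adjacent pieces a new top terminal, called a *joint*. We regard these two joints as lying in the last column of section $i$ and the first column of section $i+1$. A piece may consist of joints only. In addition, each blank item forms a piece by itself.

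A piece lies within $K$ consecutive sections and has at most $2K^2$ items and two joints. An item is *plain* if it belongs to a simple net that was not cut, and *special* otherwise. Each side of a section has at most $24d+2d=26d$ special items.

*Bands.* We consider seven kinds of *marks*: plain top, special top, plain bottom, and special bottom items; joints; left ends of pieces; and right ends of pieces. Each mark has a column.

Associate a vector with each piece. It counts the marks of each kind in each dyadic subinterval of each section, and it records the section boundaries that the piece crosses. By (5.1) and (5.2), its coordinate sum is $O(K^2\log d)$. Use Lemma 5.1 to distribute the pieces among bands $1,\dots,K$, numbered from the top.

Every interval in a section is a disjoint union of $O(\log d)$ dyadic intervals, and $K^2\log^2d\le\rho/K$. We therefore obtain the following property with $E=c\rho/K$, where $c\ge1$ is an absolute constant independent of $\lambda$.

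(5.3) Up to an error $E$, each band receives a $K$th of the marks of any given kind in any interval of a section. The same holds for the pieces crossing any section boundary.

*New columns.* Give an item of band $j$ the *label* $j$ if it is plain, $j+1$ if it is a special top item, and $j-1$ if it is a special bottom item. In each section, pair the $i$th top item of label $r$ with the $i$th bottom item of label $r$, counted from the left, whenever both exist.

Let $J$ be an initial interval of a section, and let $\theta$ be the number of top items minus the number of bottom items in $J$. Then $|\theta|\le\lambda$, and $\theta=0$ if $J$ is the whole section. Let $D_r(J)$ be the same difference for the items of label $r$. By (5.3),
$$|D_r(J)|\le\frac{|\theta|}{K}+4E+\begin{cases}26\rho&\text{if }r\in\{0,1,K,K+1\},\\0&\text{if }2\le r\le K-1.\end{cases}\tag{5.4}$$
In particular, a section has at most $c'\rho$ unpaired items, where $c'=8c+104$. We now fix
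$$K_0=c'+6,\qquad\lambda=\lceil(c'+6)\rho\rceil\le d.$$
Let $\Delta_r$ be the right-hand side of (5.4) with $\lambda$ in place of $|\theta|$. A gap separates at most $\Delta_r$ pairs of label $r$, and a section has at most $\Delta_r$ unpaired items of that label. Moreover,
$$\sum_r\Delta_r=O(\rho).\tag{5.5}$$

Rebuild each section, using one *new column* for each pair, each unpaired item, and each joint. The *key* of a new column is the old column of its top item, if it has one, and otherwise the old column of its only member. Sort the new columns by key.

The number of these columns lies between $\ell-\lambda$ and $\ell-\lambda+c'\rho+4\rho\le\ell-2\rho$. Restore the length $\ell$ by inserting empty columns as evenly as possible. By (5.2), they divide the other new columns of the section into *runs* of length at most $25Kg$.

Let $I_j$ be the following instance on the new columns. Its nets are the pieces of band $j$ with at least two members. Within the sections, we delete every column that is neither an inserted empty column nor the column of a terminal of $I_j$.

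**Lemma 5.3.** *The instances $I_1,\dots,I_K$ can be routed in polynomial time with $d+O(\rho+Kg)$ tracks in total.*

*Proof.* If a pair of label $r$ has its top item in band $\alpha$ and its bottom item in band $\beta$, then $\alpha\le r\le\beta$. Equality $\alpha=\beta$ holds only if both items are plain. Hence, in $I_j$, each terminal of a net with more than two terminals is alone in its column. To apply Lemma 5.2, we bound the density $d_j$ of $I_j$ and the spacing $\gamma_j$ of its empty columns.

A section boundary is crossed by at most $d/K+E$ pieces of band $j$. For a new gap inside a section, choose an old column $x$ of that section such that the keys to the left of the gap are at most $x$ and those to the right are at least $x$. Consider a piece of band $j$ that crosses this gap. Either its old span contains $x$, or it has a bottom item whose pair is separated by one of the two old gaps next to $x$. The second case applies to at most $2(\Delta_{j-1}+\Delta_j)$ pieces.

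Over all bands, at most $d+4$ old spans contain $x$. They are counted by the pieces crossing the left boundary of the section, plus the left ends in the section up to $x$, minus the right ends in the section before $x$. Applying (5.3) to these three terms gives
$$d_j\le\frac{d+4}{K}+3E+2(\Delta_{j-1}+\Delta_j).$$
By (5.5), $\sum_jd_j\le d+O(\rho)$.

The top items of a run are precisely the top items in some interval of the old section. By (5.3), at most $25g+2E$ of them have any given label. A column of the run that survives in $I_j$ contains a top item of label $j-1$, $j$, or $j+1$, an unpaired bottom item of label $j-1$ or $j$, or a joint of band $j$. A section has at most $4\rho/K+E$ such joints. At most two runs lie between consecutive empty columns. We may therefore take
$$\gamma_j=O(g+E+\Delta_{j-1}+\Delta_j),$$
so that $\sum_j\gamma_j=O(Kg+\rho)$. Lemma 5.2 completes the proof. □

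The *upper margin* is the instance whose top side is the old top side and whose bottom side is the top side of the new columns. For each nonblank top item, it has a net consisting of the old and new positions of the item and all terminals tied to it. For each cut, it has a net consisting of the two joints. The *lower margin* is defined symmetrically, without joints.

**Lemma 5.4.** *Each margin can be routed in polynomial time with $O(\rho+Kg)$ tracks.*

*Proof.* By Theorem 2.2, it suffices to bound density and flux.

Only $O(\rho)$ nets with joints or tied terminals meet a given section. Every other net joins the old and new positions of one item, within one section. Consider the gap after the first $x$ columns of a section. Let $x'$ be the number of its new columns up to the last one whose key lies among these $x$ columns. Then
$$x-\lambda\le x'\le x+c'\rho+4\rho+\lambda.$$
An item lies in the first $x$ old columns exactly when it lies in the first $x'$ new columns, unless it is the bottom item of a pair separated by the gap. Thus at most $|x-x'|+\sum_r\Delta_r=O(\rho)$ of the remaining nets cross the gap. The density is $O(\rho)$.

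In each section, each side of a margin has at least $2\rho$ positions that hold no terminal or repeat a net occurring further left on that side of the section. On the old side we can take the discarded positions, and on the new side the inserted empty columns. None of them belongs to a trivial net. All columns outside the sections are empty.

A horizontal cut contains all but at most two of the sections it meets. By (5.2), a cut of size $s$ therefore splits at most
$$s-\frac{s}{25Kg}+4\rho$$
nontrivial nets. By (2.1), the flux is at most $25Kg+4\rho$. □

The complete procedure is as follows.

**Algorithm 5.5** (Routing in bands).

*Input:* An instance without trivial nets, with $d\ge2$, and an integer $K$ satisfying (5.1).

*Output:* A routing with $d+O(d/K+Kg)$ tracks.

1. Construct the sections, items, and pieces.
2. Distribute the pieces among the bands by Lemma 5.1.
3. Pair the items and form the new columns.
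4. Route $I_1,\dots,I_K$ by Lemma 5.3, and reinsert their deleted columns.
5. Route the margins by Lemma 5.4.
6. Stack the upper margin, the bands $1,\dots,K$, and the lower margin. Extend each terminal of each $I_j$ vertically to the margin on its side.

Step 6 causes no conflict. A top terminal of band $j$ passes through bands $1,\dots,j-1$. Any other item in its column belongs to band $j$ or a lower band, so the column was deleted from $I_1,\dots,I_{j-1}$. Its vertical nodes in those bands are therefore unused. The same argument applies to bottom terminals. Pieces with only one member need no wire in the bands.

Every piece is now connected. The margins join the pieces of each net to one another and to all original terminals of that net. Hence the output is a routing.

**Theorem 5.6.** *If additional columns are allowed at the ends of the channel, every instance of density $d\ge2$ and flux $f$ can be routed in polynomial time in*
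$$d+O\bigl(\sqrt{df}+f+d^{3/4}\sqrt{\log d}\bigr)$$
*tracks. In particular, for each $\eta\in(0,1]$, a routing with $(1+\eta)d+O(f/\eta)+O_\eta(1)$ tracks can be found. For any family of instances with $d\to\infty$ and $f=o(d)$, the number of tracks used is $(1+o(1))w^*$.*

*Proof.* Set aside the trivial nets, and let
$$K=\left\lfloor\min\left\{\sqrt{d/g},\ d^{1/4}/\sqrt{\log d}\right\}\right\rfloor.$$
If $K\ge K_0$, then (5.1) holds, and Algorithm 5.5 gives the stated bound. Otherwise $d=O(\sqrt{dg}+d^{3/4}\sqrt{\log d})$, and Theorem 2.2 already gives it. The remaining statements follow from the inequality between the arithmetic and geometric means and from $w^*\ge d$. □

Two questions remain. The constant $\varepsilon$ in Theorem 4.3 is very small, and we do not know the best achievable approximation ratio. We also do not know whether the term $\sqrt{df}$ in Theorem 5.6 is necessary, or whether $d+o(d)+O(f)$ tracks always suffice.
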